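# Tight Round–Communication Trade-offs for Comparison-Based Partitioning by Path and Tree Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based parallel sorting algorithms choose splitters in rounds, each of which reduces keys to a root, broadcasts them and computes their histogram. Known multi-round lower bounds count the keys sampled in the whole machine, so they do not apply when the reduction may compare and discard keys on the way. We determine the cost of partitioning with arbitrary comparison-based reductions over a fixed path or complete binary tree. For $p$ processors, $N\ge p\log p$ keys and fixed imbalance, the optimal randomized $r$-round algorithm has communication cost $\Theta(p\log^{(2r)}p)$, where $\log^{(2r)}$ is the logarithm iterated $2r$ times. In particular, $\frac12\log^*p\pm O(1)$ rounds are necessary and sufficient for messages of $O(p)$ keys. The lower bound holds even if everything other than keys is communicated for free. The same analysis shows that $r$-pass comparison-based streaming algorithms need $\Theta(\eta^{-1}\log^{(2r)}\eta^{-1})$ stored keys to estimate all ranks within $\eta N$, for known $N\ge\eta^{-1}\log\eta^{-1}$.

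**Keywords:** parallel sorting; data partitioning; histogramming; quantiles; lower bounds

## 1 Introduction

A parallel sorting algorithm that moves its data only once must first agree on where the data should go. It needs $p-1$ splitters that divide $N$ keys almost evenly among $p$ processors. Practical algorithms find them with a few collective operations, and additional rounds allow smaller messages. This paper determines how much each round can save.

For fixed imbalance, sample sort [7] and AMS-sort [2] use one sample of $O(p\log p)$ keys. Histogram sort with sampling (HSS), due to Harsh, Kale and Solomonik [11], samples repeatedly from the ranges that are still unresolved, and needs $O(rp\log^{1/r}p)$ keys in $r$ rounds. Yang, Harsh and Solomonik [17] reached $O(p)$ keys in $O(\log^*p)$ rounds. They also proved that $\Omega(\log^*p)$ rounds are necessary if only $O(p)$ distinct keys are communicated per round in the entire machine.

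That condition is much stronger than a bound on message size. Each node of a reduction can compare the keys it holds and forward the most useful ones. With messages of $O(p)$ keys, order $p^2$ distinct keys can then move in one round. Quantile summaries work this way, and a single reduction of such summaries already beats the one-round lower bound for sampling [13]. One might therefore hope that two or three rounds bring the cost down to $O(p)$.

We show that no constant number of rounds does so, and we find the whole trade-off. For comparison-based reductions over a fixed path or complete binary tree, with fixed imbalance and $N\ge p\log p$, the optimal cost of $r$ rounds is
$$\Theta\big(p\log^{(2r)}p\big),$$
with constants independent of $r$. Two rounds thus cost $\Theta(p\log\log\log\log p)$, compared with $O(p\sqrt{\log p})$ for HSS. A pass over a stream is a reduction along a path, so we also obtain the pass–space trade-off for comparison-based approximation of all quantiles.

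The algorithm is simple. It draws a much larger sample than it can broadcast and thins it during the reduction. The main contribution is the lower bound, whose difficulty is that the algorithm revisits the same input and remembers every earlier comparison. We construct random inputs on which most keys are never linked by comparisons to a key that reaches the root. These keys can be moved into a single gap between the broadcast keys without changing what the algorithm saw before the broadcast. We show that they still form a hard input after the move, so the argument can be repeated. Each repetition costs two exponentials in the size of the input.

## 2 Problem Statement

Each of $p$ processors holds $N/p$ distinct keys. Splitters are input keys, and processor $i$ receives the keys from the $i$th splitter up to, but excluding, the next. As in [11], splitters are *locally balanced* if no processor receives more than $(1+\epsilon)N/p$ keys. They are *globally balanced* if the $i$th splitter has rank within $N\epsilon/2p$ of $Ni/p$.

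We consider two reduction networks. On the *path*, the processors are nodes $1,\dots,p$, and node $t$ has parent $t+1$. On the *tree*, the processors are the leaves of a complete binary tree whose internal nodes start empty. Nodes that hold input are called *sites*. Every node, including the root, has one outgoing edge.

In a *round*, every node sends some of the keys it holds along its outgoing edge. On the path, node $t$ sends in step $t$. On the tree, the nodes of height $j$ send in step $j$. The root's message is *broadcast* to all nodes, and the splitters must be among the broadcast keys. The same network is used in every round. The *communication cost* is the sum over rounds of the number of keys in the largest message, in the worst case.

Nodes keep every key they have held. Initially and after each step, the relative order of the keys at each node is *announced* to everyone for free, with keys named by their input positions. Messages are arbitrary functions of the announcements and of shared random coins. Thus histograms and all other auxiliary data are free. Our algorithm uses only $O(1)$ auxiliary integers per key of communication cost.

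A *$q$-cover* is a set that contains at least one of any $\lceil N/q\rceil$ consecutive keys in sorted order. For $\epsilon\le1$, locally balanced splitters form a $\lfloor p/3\rfloor$-cover. Conversely, a $\lceil2p/\epsilon\rceil$-cover contains globally balanced splitters, and its histogram identifies them. We therefore study the cost of broadcasting a $q$-cover.

Logarithms have base two. We put $\log^{(0)}x=x$ and $\log^{(k+1)}x=\max(1,\log\log^{(k)}x)$, and $\log^*x$ is the least $k$ with $\log^{(k)}x=1$. We write $\exp^{(k)}$ for the $k$-fold iterate of $x\mapsto2^x$.

## 3 Related work

### 3.1 Sampling and histogramming

HSS [11] concentrates each sample on the unresolved key ranges. Yang et al. [17] let the sampling density grow as a tower of exponentials. Our algorithm uses both ideas. The lower bounds of [17] are $\Omega(p\log p)$ samples for one round and $\Omega(\log^*p)$ rounds with $O(p)$ samples each. They are the closest predecessors of our result, but they charge for every key that leaves its processor.

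### 3.2 Quantile summaries

We use two comparison-based one-pass summaries for a stream of at most $n$ keys.

- Greenwald and Khanna [9] deterministically store $O(\eta^{-1}\log(2+\eta n))$ keys, including a key within $\eta n$ of every rank.
- Karnin, Lang and Liberty [13] store $O(\eta^{-1}\log\log(1/(\eta\delta)))$ keys and, with probability $1-\delta$, estimate all ranks within $\eta n$.

Feeding a sample to a deterministic summary is due to Manku et al. [14]. The halving operation in Section 4.1 comes from [15, 14, 1].

Hung and Ting [12] and Cormode and Veselý [5] prove deterministic one-pass lower bounds by placing later keys in gaps between stored keys. Our construction for the path borrows this idea. The randomized consequences drawn in [5, 13] require a failure probability below $1/n!$. For all quantiles and constant failure probability, [13] leaves a gap of $\log\log\eta^{-1}$. The multi-pass lower bounds of Munro and Paterson [15] and Chan [4] concern exact selection.

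### 3.3 Other models and techniques

Both restrictions of our model matter. With unrestricted BSP communication, Goodrich [8] sorts in $O(1)$ supersteps when $N/p\ge p$. For integer keys, Gupta, Singhal and Wu [10] estimate ranks in one pass with $O(\eta^{-1})$ words by going beyond comparisons.

An iterated-logarithm trade-off is also known for sparse set disjointness [16]. Our amplification step follows direct product arguments for decision trees, in particular those of Drucker [6] and the discounting method of Ben-David and Blais [3].

## 4 Histogram Sort with Thinning

### 4.1 Thinning in one round

A range that expects $\lambda$ sample keys receives fewer than $\lambda/2$ with probability at most $e^{-\lambda/8}$. The next lemma delivers a key from every well-sampled range at a cost that is only polylogarithmic in $\lambda$. Sampling and thinning each account for one of the two logarithms gained per round.

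**Lemma 4.1.** *Let $\lambda\ge16$ and $u\ge1$, and suppose the processors hold a sample of at most $2u\lambda$ keys. One round with messages of $O(u\log^2\lambda)$ keys can broadcast at least one of any $\lceil\lambda/2\rceil$ consecutive sample keys.*

*Messages of $O(u\log\lambda)$ keys suffice on the path. They also suffice on the tree if $d=\lfloor\log(\lambda/(4\log\lambda))\rfloor\le\log p$ and each subtree at depth $d$ holds at most $2u\lambda/2^d$ sample keys.*

*Proof.* Give each sample key weight one. To *halve* a set of keys of weight $\omega$, sort it, keep the keys in even positions and double their weights. This changes the weight below any point by at most $\omega$. If the changes total at most $\lambda/8$, any $\lceil\lambda/2\rceil$ consecutive sample keys retain positive weight.

Put $k=2\lceil8u\log\lambda\rceil$. Each node halves sets of $k$ keys of equal weight as long as it can, and sends the survivors. Overall there are at most $2u\lambda/(k\omega)$ halvings at weight $\omega$. So at most $\log\lambda$ different weights are halved, and the changes total at most $(2u\lambda/k)\log\lambda\le\lambda/8$. A message has fewer than $k$ keys of each weight.

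On the path, pass along a Greenwald–Khanna summary with $\eta=1/(16u)$. On the tree, let nodes at depth at least $d$ forward their whole sample, and let each higher node halve what it receives. Messages have at most $2u\lambda/2^d=O(u\log\lambda)$ keys. The changes total at most $d\,2^{d-1}\le\lambda/8$. ∎

### 4.2 Multiple rounds

Assume $r\le\log^*q$, since further rounds can be left unused. For a large absolute constant $A$, define
$$\lambda_j=A\log^{(2(r-j)+1)}q,\qquad w_j=\frac{N}{2^{j+2}q},\qquad \tau_1=0,\qquad \tau_{j+1}=\tau_j+2w_j .$$
Then $\tau_{r+1}<N/(2q)$. By treating each key as a fixed number of tagged copies, we may assume that every $w_j$ is an integer and at least $\lambda_j$.

The keys broadcast so far divide the remaining keys into *buckets*. Round $j$ proceeds as follows.

1. In each bucket, the first $\tau_j$ keys in input order are inactive. The others are *active*.
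2. Each active key is sampled independently with probability $\lambda_j/w_j$.
3. The sample is thinned and broadcast by Lemma 4.1, with $\lambda=\lambda_j$ and $u=u_j$ as defined below.
4. The processors compute sums and prefix sums of the local ranks of the new keys. These give the histogram and identify the next round's active keys.

For the analysis, cut the active keys in sorted order into groups of $w_j$, leaving fewer than $w_j$ at the end. A group is *missed* if fewer than $\lambda_j/2$ of its keys are sampled. Provided the sample meets the hypothesis of Lemma 4.1, every other group contains a broadcast key.

**Lemma 4.2.** *If that hypothesis holds and $k$ groups are missed in round $j$, then at most $kw_j=2kw_{j+1}$ keys are active in round $j+1$.*

*Proof.* A new bucket lies in an old bucket, so it contains at most $\tau_j$ keys that were inactive in round $j$. Its other keys form whole groups, all missed, and at most two fragments of fewer than $w_j$ keys. Its excess over $\tau_{j+1}$ is therefore at most the total size of its missed groups. ∎

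**Theorem 4.3.** *For large $q$, $p\ge\log q$ and every $r\ge1$, on either network, an $r$-round algorithm with communication cost $O(q\log^{(2r)}q)$ broadcasts a $q$-cover with probability $1-O(1/q)$.*

*Proof.* Put $u_1=8q$, and $u_j=8q\,2^{1-j}/\log^2\lambda_j$ for $2\le j\le r$. Each $u_j$ is at least $\sqrt q$. We show that at most $u_jw_j$ keys are active in round $j$. This holds for $j=1$.

Given this bound, Chernoff's inequality shows that the sample has at most $2u_j\lambda_j$ keys, except with probability $e^{-\Omega(\sqrt q)}$. In round 1 all keys are active, so the subtree condition of Lemma 4.1 holds with the same guarantee. A run that violates these limits is abandoned.

For $j<r$ we have $\log\lambda_{j+1}\le\log A+2^{\lambda_j/A}$ and $\lambda_j\ge A$. For large $A$, it follows that $e^{-\lambda_j/8}\log^2\lambda_{j+1}\le1/8$. The expected number of missed groups is then at most $u_je^{-\lambda_j/8}\le u_{j+1}/4$. Groups are missed independently, so at most $u_{j+1}/2$ are missed, except with probability $e^{-\Omega(\sqrt q)}$. Lemma 4.2 continues the induction.

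In round $r$, some group is missed with probability at most $8qe^{-\lambda_r/8}\le1/q$. Otherwise every final bucket has at most $\tau_{r+1}<N/q$ keys.

Round 1 costs $O(u_1\log\lambda_1)=O(q\log^{(2r)}q)$. Round $j\ge2$ costs $O(u_j\log^2\lambda_j)=O(q2^{-j})$. ∎

## 5 The Lower Bound

The proof has three parts. Lemma 5.1 provides inputs that are hard as long as none of their keys is broadcast. Lemma 5.2 nests these inputs to obtain a small instance that is expensive for every errorless $r$-round algorithm. Theorem 5.3 places many copies of that instance side by side, so that even a tiny error probability per copy is too much.

### 5.1 Hiding pairs of keys

A *gadget* is a path or tree with $m$ sites, each holding $s$ *pairs* $(a,b)$ of *pieces*. Here $m\ge8$ is a power of two. The pieces have random, distinct, nonzero real positions, with $a<b$ in each pair. A pair is *open* if $a<0<b$ and no other piece of the same site, or of an earlier site on the path, lies between $a$ and $b$. A site has at most one open pair.

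An *$h$-round test* is an algorithm that treats the pieces as keys, with one change. The pieces sent by the root are not broadcast. Instead they *exit*, and their signs are announced. The coins of a test are independent of the gadget.

The *load* of an edge is the number of distinct pieces that cross it. The load of a test is the average over a *random edge*. On the path this is a uniform edge. On the tree we choose a uniform height and then the outgoing edge of a uniform node of that height.

Two pieces *meet* if some node holds both. A negative piece $z$ is *pinned* if there is a sequence $z=z_0<\dots<z_k<0$, with $k\ge0$, in which consecutive pieces meet and $z_k$ exits. For positive pieces we reverse the inequalities. A pair is *hidden* if it is open and neither of its pieces is pinned.

**Lemma 5.1.** *The following gadgets exist for both networks.*

*(a) For every integer $C\ge1$, there is a gadget with $m\ge C$ and $\log(ms)=O(C)$ in which every one-round test of expected load at most $Cs$ leaves at least $m/3$ hidden pairs in expectation.*

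*(b) For all integers $h\ge1$ and $D\ge2$, there is a gadget with $s=1$ and $\log\log m=O(h\log^2D)$ in which every $h$-round test of expected load at most $D$ leaves at least $(1-1/D)m$ hidden pairs in expectation.*

Appendix A proves the lemma for the path, and Appendix B proves it for the tree.

### 5.2 Errorless algorithms

Consider a network with $n$ sites and $s$ keys per site. An algorithm is *errorless* if it always broadcasts at least one of any $n/8$ consecutive keys. Given nonnegative edge weights $\nu$ of total at most one, the *charge* of a run is
$$\kappa=\sum_{h=1}^r2^{-h}\sum_e\nu(e)\cdot(\text{number of keys crossing }e\text{ in round }h).$$
The charge is at most the size of the largest message.

**Lemma 5.2.** *There is an absolute constant $c_1$ with the following property. For all integers $C,r\ge1$ and either network type, there are $n$, $s$ and $\nu$, with $n$ a power of two and $ns\le\exp^{(2r-1)}(c_1C)$, such that every errorless randomized $r$-round algorithm has expected charge greater than $Cs$ on some input.*

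*Proof.* **The network.** The level-1 gadget is given by Lemma 5.1(a) with parameter $4C$. It has $m_1$ sites and $s$ pairs per site. Given $m_1,\dots,m_i$, put
$$P_i=2s\,m_1\cdots m_i,\qquad \delta_i=2^{-P_i^2},\qquad D_i=\delta_i^{-2}.$$
The level-$(i+1)$ gadget is given by Lemma 5.1(b) with $h=i+1$ and $D=D_i$. It has $m_{i+1}$ sites.

Replace every site of the level-1 network by a copy of the level-2 network, and continue to level $r$. The result is a path or complete binary tree with $n=m_1\cdots m_r$ sites. Let $\nu_i$ be the distribution of a random edge in a uniformly chosen copy of the level-$i$ network, and put $\nu=\sum_i2^{-i}\nu_i$.

Since $\log\log m_{i+1}=O(P_i^5)$, there is an absolute constant $c$ with $P_{i+1}\le\exp^{(2)}(P_i^c)$. Hence $P_{i+1}^{c+1}\le\exp^{(2)}(P_i^{c+1})$. Together with $P_1=2^{O(C)}$, this gives the bound on $ns$.

**The base order.** The level-0 *block* consists of all $ns$ keys, and its *region* is the whole network. A block of level $i<r$ is divided into blocks of level $i+1$, one for each pair of the level-$(i+1)$ gadget. The region of such a sub-block is the subnetwork that replaces the site of its pair. The sub-block has one key at each site of its region. Level-$r$ blocks are single keys.

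Give every block of level $i<r$ an independent sample of the level-$(i+1)$ gadget. We order the keys of each block and give them signs, from the bottom up. A single key is negative in its own block. In a larger block, the negative keys of each sub-block form the piece $a$ of its pair, and the positive keys form the piece $b$. Pieces may be empty. Keys keep their order within a piece, pieces are ordered by position, and each key takes the sign of its piece.

At level 0 this gives the *base order* and the *final signs*. The level-$i$ gadgets have $P_i$ pieces in total.

**Expelling pieces.** Suppose some pieces are designated *expelled*. Label each key $\pm1/j$, using its final sign, where $j$ is the least level at which its piece is expelled. Use label 0 if there is no such level. Order the input by label, breaking ties by the base order. The keys of label 0 are consecutive, and we call them the *core*.

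The level-0 block is *live*. A sub-block of a live block is live if its pair is open and neither of its pieces is expelled. Live blocks of one level have disjoint regions, and signs within a live block agree with the final signs.

Suppose only pieces of levels at most $i$ are expelled, and let $B$ be a live level-$i$ block. Then $B$ lies in the core, and the following holds.

> (∗) Until a core key is broadcast, any key $y\notin B$ held in the region of $B$ lies below all of $B$ if its final sign is negative, and above all of $B$ otherwise.

This is clear if $y$ is outside the core. Otherwise $y$ has not been broadcast, so it originates in the region of $B$ or earlier on the path. Consider the smallest block containing both $y$ and $B$. This block is live, and its pair containing $B$ is open. The piece containing $y$ belongs to the same or an earlier site, so it lies outside that pair. This proves (∗).

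**The invariant.** Suppose an errorless algorithm has expected charge at most $Cs$ on every input. For $i=1,\dots,r$, we fix the gadgets and the expelled pieces of levels at most $i$ so that:

1. the live level-$i$ blocks contain at least $(1/8+2^{-i-2})n$ keys;
2. with probability at least $\delta_i$ over the coins and the remaining gadgets, no core key is broadcast in rounds $1,\dots,i$.

For $i=r$, more than $n/8$ consecutive keys go unbroadcast with positive probability, a contradiction. It remains to pass from $i$ to $i+1$, starting at $i=0$ with nothing fixed.

**Most sub-blocks are hidden.** Run the algorithm on the current random input. Stop as soon as the root sends a core key or sends its message of round $i+1$, and do not deliver that message.

Take a live level-$i$ block $B$, and treat all randomness except its own gadget as coins. The stopped run is an $(i+1)$-round test of that gadget, in which a piece is sent whenever one of its keys is sent. Indeed, the test can reproduce every announcement:

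- Comparisons between keys outside $B$ do not depend on the gadget.
- If two keys of $B$ are held together, their pieces coincide or have met in the region of $B$.
- A comparison of a key of $B$ with another key inside the region is decided by (∗). Outside the region, it depends on the gadget only through the sign of a piece that has exited.

For $i=0$, the expected load is at most $4Cs$. At most $m_1$ pairs are hidden, and Lemma 5.1(a) gives at least $m_1/3$ in expectation. So with probability at least $1/9$, the hidden sub-blocks contain at least $n/4$ keys. Call these outcomes *good*.

For $i\ge1$, the live blocks occupy at least one eighth of the level-$i$ regions. A uniformly chosen live block therefore gives a test of expected load at most $8\cdot4^{i+1}Cs\le D_i$. By Lemma 5.1(b), the sub-blocks of live blocks that are not hidden contain at most $n/D_i$ keys in expectation. They contain more than $2^{-i-3}n$ keys with probability at most $2^{i+3}/D_i\le\delta_i/2$. Thus, with probability at least $\delta_i/2$, no core key is broadcast in rounds $1,\dots,i$ and the hidden sub-blocks contain at least $(1/8+2^{-i-3})n$ keys. Again call these outcomes good.

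**Changing the input.** For a good outcome, expel the pinned pieces of every live level-$i$ block, and all level-$(i+1)$ pieces outside these blocks. The hidden sub-blocks are now exactly the live blocks of level $i+1$. Exiting pieces are pinned, so the root's first $i+1$ messages contain no key of the new core.

We claim that the algorithm sends the same messages on the new input. It suffices to show that any two keys held together in the stopped run keep their order. A pair that changes order consists of a newly expelled key $y$ and a key $z$ of the new core. Up to symmetry, both are negative and $z<y$ in the old order.

The key $z$ lies in a live level-$i$ block $B$. Its piece is not pinned and so does not exit. The two keys are therefore held together in the region of $B$, and (∗) forces $y\in B$. But then the piece of $z$ meets the larger, negative, pinned piece of $y$, and is itself pinned. This contradiction proves the claim.

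Put $P=P_{i+1}$. There are at most $P!\,4^P$ choices for the orders, signs and expelled pieces at level $i+1$. Fix the choice that is most likely among good outcomes. For this choice, the second condition holds with probability at least $1/(9P!\,4^P)$ if $i=0$, and at least $\delta_i/(2P!\,4^P)$ otherwise. Since $P\ge16$, and $P\ge2P_i$ for $i\ge1$, both quantities are at least $2^{-P^2}=\delta_{i+1}$. ∎

### 5.3 Algorithms that may fail

**Theorem 5.3.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $q$ be large, $p\ge\log q$, $N\ge q\log q$ and $\log^{(2r)}q\ge c_3$. On either network, every randomized $r$-round algorithm with messages of at most $c_2q\log^{(2r)}q$ keys has an input on which it broadcasts a $q$-cover with probability at most $e^{-\sqrt q}$.*

*Proof.* Apply Lemma 5.2 with $C=\lfloor\log^{(2r)}q/(2c_1)\rfloor$. For large $c_3$ we have $C\ge1$ and $ns\le\sqrt{\log q}$.

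By the minimax theorem, some distribution on these small inputs forces expected charge at least $Cs$ on every errorless deterministic algorithm. Let $\mu$ be its average with the uniform distribution. Under $\mu$, each such algorithm has expected charge at least $Cs/2$, and every input has probability at least $1/(2(ns)!)$.

Put $\beta=1/(ns\,(ns)!)$. Give a run the *payoff* $e^{-\beta\kappa}$ if it broadcasts one of any $n/8$ consecutive keys, and zero otherwise. A deterministic algorithm that ever fails has expected payoff at most $1-1/(2(ns)!)$. An errorless one has expected payoff at most $1-\beta Cs/4$, since $\beta\kappa\le1$. As $Cs\le ns$, every algorithm has expected payoff at most $e^{-\beta Cs/4}$.

Now divide the $p$ processors into $n$ nearly equal segments of the path, or $n$ equal subtrees. Each part holds at least $N/(2n)$ keys and plays the role of one site. Place $K=\lfloor q/(32s)\rfloor$ independent samples of $\mu$ in disjoint key ranges. Replace each of their keys by
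$$w=\lfloor N/(2nKs)\rfloor\ge N/(4nKs)$$
consecutive keys, in fixed positions of its part. Fill the remaining positions with larger keys in a fixed order. Since $nw/8\ge N/q$, a $q$-cover must succeed on every copy.

Fix the algorithm's coins. Regard a small key as sent whenever one of its $w$ keys crosses the corresponding edge. The announcements of the $K$ small networks then determine all announcements of the large one. Conditioned on the history so far, the copies are independent, each distributed as $\mu$ conditioned on its own announcements.

For each copy, let $V_k$ be the largest expected payoff achievable by continuing from its current history. No step increases $V_k$ in expectation. By conditional independence, $\prod_kV_k$ is a supermartingale. The expected product of the payoffs is therefore at most $e^{-\beta CsK/4}$.

If messages have at most $M$ keys, the charges of the copies sum to at most $M$. Consequently,
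$$\Pr[\text{all copies succeed}]\le\exp(\beta M-\beta CsK/4).$$
We have $Ks\ge q/64$, and $M\le Cq/512$ for small $c_2$. The probability is thus at most $e^{-\beta q/512}$. Finally $1/\beta=q^{o(1)}$, because $ns\le\sqrt{\log q}$. ∎

## 6 Costs

### 6.1 Cost of partitioning

**Theorem 6.1.** *Fix $0<\epsilon\le1$, and let $p$ be large and $N\ge p\log p$. In the model of Section 2, on either network and for every $r\ge1$, the optimal communication cost of $r$-round partitioning is $\Theta(p\log^{(2r)}p)$, with constants independent of $r$. The upper bound gives global balance with probability $1-O(1/p)$. The lower bound holds for local balance with probability $1/2$.*

*For every sufficiently large constant $B$, the optimal number of rounds with messages of at most $Bp$ keys is $\frac12\log^*p\pm O(1)$.*

*Proof.* Apply Theorem 4.3 with $q=\lceil2p/\epsilon\rceil$ and Theorem 5.3 with $q=\lfloor p/3\rfloor$. If $\log^{(2r)}q<c_3$, use instead that a $q$-cover has $\Omega(q)$ keys, all sent by the root.

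If messages of $Bp$ keys suffice, Theorem 5.3 gives $\log^{(2r)}p=O(1)$, so $2r\ge\log^*p-O(1)$. Conversely, Theorem 4.3 gives cost $O(p)$ in $\lceil\frac12\log^*q\rceil$ rounds. ∎

| Algorithm | Rounds | Communication |
|---|---|---|
| Sample sort, AMS-sort [2] | 1 | $O(p\log p)$ |
| Quantile sketch along a path [13] | 1 | $O(p\log\log p)$ |
| HSS [11] | $r$ | $O(rp\log^{1/r}p)$ |
| Histogram partitioning [17] | $O(\log^*p)$ | $O(p)$ |
| Theorem 6.1 | $r$ | $\Theta(p\log^{(2r)}p)$ |

*Table 1: Cost of partitioning for fixed $\epsilon$, excluding the data exchange.*

### 6.2 Cost of multi-pass quantiles

A comparison-based streaming algorithm reads the same stream in the same order in each pass. It accesses keys, including query keys, only by comparing them with the keys it stores.

**Theorem 6.2.** *Let $\eta$ be small, and let $N\ge\eta^{-1}\log\eta^{-1}$ be known. For every $r\ge1$, storing $\Theta(\eta^{-1}\log^{(2r)}\eta^{-1})$ keys is necessary and sufficient for an $r$-pass comparison-based algorithm to estimate all ranks simultaneously within $\eta N$, with probability $2/3$. The lower bound allows unlimited memory for data other than keys.*

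*Proof.* Such an algorithm is a path algorithm with $p=N$, whose messages are its memory contents. Queries in the same gap between the finally stored keys receive the same answer. A correct final memory is therefore a $\lfloor1/(4\eta)\rfloor$-cover. The lower bound follows from Theorem 5.3 and the size of a cover.

For the upper bound, run Section 4.2 with $q=\lceil1/\eta\rceil$. One counter per bucket shows whether an arriving key is active. In the last pass, also feed the active keys to the sketch of [13], with accuracy $1/u_r$ and $\delta=1/q$. It stores $O(u_r\log\log q)=O(q\log^{(2r)}q)$ keys and has error at most $w_r$.

For a query, the counters give the exact number of keys below its bucket. The difference of two sketch estimates counts the active keys below it within the bucket. The total error is at most $\tau_r+2w_r<\eta N$. ∎

## 7 Conclusion

We determined the round–communication trade-off of comparison-based partitioning on paths and complete binary trees, for fixed imbalance and $N\ge p\log p$. Each round is worth two applications of the logarithm. Sampling, thinning and histogramming achieve this rate, and no other reduction operator improves on it.

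Our lower bound does not cover arbitrary reduction trees or networks that change between rounds. We have also not determined the optimal dependence on $\epsilon$ when only $p-1$ splitters are required, nor evaluated the algorithm experimentally.

## A Path Gadget: Analysis

We prove Lemma 5.1 for the path, with $s=1$. Consider $h$-round tests of expected load at most $D$, for an integer $D\ge1$. Let $\rho\le1/32$ be a power of $1/2$, and put
$$\theta=\rho^2,\quad 2^g=\rho^{-3},\quad R=D\rho^{-4},\quad L=g(R+1)^h\rho^{-2},\quad m=2^{L+g}/\rho.$$
We show that at most $15\rho m$ pairs fail to be hidden in expectation. Part (a) follows with $h=1$, $D=C$ and $\rho=1/32$. Part (b) follows with $1/(32D)<\rho\le1/(16D)$.

### A.1 The cursor process

We build a sorted list around a cursor. At step $t=1,\dots,m$, insert $a_t$ immediately left of the cursor and $b_t$ immediately right of it. Then make at most one *jump*, independently of the other steps.

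For each $j\in\{1,\dots,L\}$ with $2^j\le t$, a left jump and a right jump of *length* $2^j$ each have probability $\theta2^{-j}/L$. The *interval* of the jump is $(t-2^j,t]$. A left jump puts the cursor immediately left of the leftmost piece from the sites in this interval. Right jumps are symmetric. Finally, assign increasing positions along the list, with the cursor at zero.

A given site lies in some jump interval with probability at most $2\theta$. Call $u$ a *cut* if no jump interval contains both $u$ and $u+1$. After a cut $u$, the cursor only moves next to pieces of later sites. So all later pieces, and zero, lie in the gap that the cursor occupied after step $u$. In particular, a site in no jump interval has an open pair.

### A.2 Few jumps are bad

Edge $t$ is the outgoing edge of site $t$. A jump of length $2^j$ at step $t$ is:

- *isolated* if $t$ and $t-2^j$ are cuts;
- *light* if at most $R$ pieces from sites $1,\dots,t-2^j$ cross edge $t$;
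- *caught* if some piece from a site in $(t-2^{j+g},t-2^j]$ crosses edge $t$.

It is *good* if it is isolated, light and not caught. Otherwise it is *bad*.

**Lemma A.1.** *Fix the coins, a step $t$, a direction and the jumps at all other steps. At most $g(R+1)^h$ lengths make the jump at $t$ isolated, light and caught.*

*Proof.* Consider only exponents that make the jump isolated and light, and let $j<j'$ be two of them. Both $t$ and $t-2^{j'}$ are cuts in both inputs. The pieces from $(t-2^j,t]$ end up on the same side of the cursor in both. So the inputs differ only in how pieces from $(t-2^{j'},t-2^j]$ compare with zero and with pieces from sites after $t$. The two runs agree until a piece from $(t-2^{j'},t-2^j]$ crosses edge $t$.

Group the exponents by their runs up to the choice of the round-$i$ message on edge $t$. For $i=1$ there is one class. Within a class, the same pieces have crossed edge $t$ so far. If $j_0$ is the smallest exponent in the class, at most $R$ of these pieces come from sites $1,\dots,t-2^{j_0}$, because $j_0$ is light. They split the class into at most $R+1$ classes for the next round.

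There are thus at most $(R+1)^{h-1}$ classes in round $h$. In each class, each of the at most $R$ relevant pieces catches at most $g$ exponents. ∎

We now bound the expected total length of bad jumps. All jumps together have expected length at most $2\theta m$. Isolation of a given jump depends only on the other steps and fails with probability at most $4\theta$. So jumps that are not isolated contribute at most $8\theta^2m$.

Isolated jumps have disjoint intervals. If such a jump is not light, every edge in its interval has load greater than $R$. These jumps contribute at most $Dm/R$.

By Lemma A.1, the remaining bad jumps contribute at most $2\theta m\,g(R+1)^h/L$. The total is at most $11\rho^4m$.

### A.3 Good jumps hide pairs

A jump of length $2^j$ at step $t$ *shields* the sites in $(t-2^{j+g},t]$.

**Lemma A.2.** *If site $x$ lies in no jump interval and is shielded by a good jump in each direction, then its pair is hidden.*

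*Proof.* The pair is open. Suppose $a_x=z_0<\dots<z_k<0$ pins $a_x$. By openness, every $z_i$ comes from site $x$ or a later site.

Take a good left jump at step $t$ that shields $x$. Let $z_i$ be the first piece of the sequence that exits or is held by a node after $t$. Either $i=0$, or $z_i$ meets a piece held only by nodes $1,\dots,t$. So $z_i$ comes from a site in $[x,t]$ and crosses edge $t$.

The jump is not caught, so $z_i$ comes from the jump interval. It therefore lies right of the cursor after step $t$. Since $t$ is a cut, $z_i>0$, a contradiction. The argument for $b_x$ is symmetric. ∎

Bad jumps shield at most $2^g\cdot11\rho^4m=11\rho m$ sites in expectation. All but $2\rho m$ sites satisfy $2^L\le x\le m-2^{L+g}$. For such a site, the expected number of shielding jumps in a given direction is $2^g\theta=1/\rho$. The steps are independent, so there is none with probability at most $e^{-1/\rho}$. The expected fraction of pairs that are not hidden is therefore at most
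$$11\rho+2\rho+2\theta+2e^{-1/\rho}\le15\rho .$$
This proves Lemma 5.1 for the path. ∎

## B Tree Gadgets: Analysis

Let the tree have $m=2^L$ leaves. Give every node $v$ other than the root an independent *shift* $U_v$, uniform on $[-\frac12,\frac12]$. The *offset* $o_t$ of leaf $t$ is the sum of the shifts on its path to the root. Write $t=v_0,\dots,v_L$ for that path. We treat negative pieces; positive pieces are handled by reversing the order.

### B.1 Trails

The *trail* from an exiting piece $x$ to leaf $t$ starts at $x_L=x$. For $j=L-1,\dots,0$, let $x_j$ be the largest piece ever sent by $v_j$ that is at most $x_{j+1}$. The trail is *complete* if all these pieces exist. It *hops* at $j$ if $x_j\ne x_{j+1}$, which happens exactly when $x_{j+1}$ was sent by the sibling of $v_j$. A leaf is *exceptional* if some complete trail to it has at most $L/4$ hops.

**Lemma B.1.** *If a negative piece $z$ of leaf $t$ is pinned, some complete trail to $t$ has $z\le x_0\le x_L<0$. If $X$ pieces exit, the fraction of exceptional leaves is at most $Xe^{-L/8}$.*

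*Proof.* Take a sequence pinning $z$, and the trail from its last piece. Let $y_j$ be the first piece of the sequence that exits or is held outside the subtree of $v_j$. This piece is $z$ or meets a piece held only inside the subtree, so it is sent by $v_j$. Since $z\le y_0\le\dots\le y_L$, downward induction shows that $x_j$ exists and is at least $y_j$.

For a uniformly random leaf, each step of a trail enters the child that did not send the current piece with conditional probability $1/2$. Hoeffding's inequality and a union bound over the exiting pieces give the second claim. ∎

### B.2 One round

We prove Lemma 5.1(a). Let $L$ be a large constant multiple of $C$, and let $s=2L$. Leaf $t$ has pieces at $o_t+i-H$ for $i=1,\dots,4L$, paired consecutively. Here $H$ is uniform on $[L,3L]$ and independent of the shifts. Every leaf has exactly one piece in $(-1,0)$ and one in $(0,1)$. These form an open pair with probability $1/2$. In a one-round test, no message depends on $H$.

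Fix a piece $z$ of leaf $t$. Call a sequence $z=x_0\le\dots\le x_j<z+1$ *admissible* if each $x_{l+1}$ either equals $x_l$ or is sent by the sibling of $v_l$. Let $E_z$ be the event that some admissible sequence with $j=L$ has more than $L/4$ hops. Define
$$Z_j=\sum_{\text{admissible }x_0,\dots,x_j}\exp\big(8\cdot\#\text{hops}-L(x_j-z)\big).$$

Condition on the coins and the shifts of all nodes of height less than $j$. This determines $Z_j$ and the messages sent at height $j$. Let $n_j$ count the pieces sent by the sibling of $v_j$ that would be at distance less than 2 from $z$ if both siblings had shift zero. Only these pieces can extend a sequence by a hop.

The difference of the two shifts has density at most one, and $\int_0^\infty e^{-Ly}\,dy=1/L$. So the conditional expectation of $Z_{j+1}$ is at most $(1+e^8n_j/L)Z_j$. As $Z_0=1$,
$$\mathbb E\Big[Z_L\exp\Big(-\frac{e^8}{L}\sum_jn_j\Big)\Big]\le1 .$$
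On $E_z$ we have $Z_L\ge e^L$. Therefore
$$\Pr[E_z]\le e^{-L/2}+\Pr\Big[\sum_jn_j>L^2/(2e^8)\Big].$$

A piece sent by a sibling is counted for at most four of the $4L$ pieces of $t$. For a uniform leaf and a uniform piece, it follows that $\mathbb E\sum_jn_j\le(L+1)Cs/L\le4CL$. The average of $\Pr[E_z]$ is thus at most $e^{-L/2}+8e^8C/L$.

Given everything except $H$, each piece lies in $(-1,0)$ with probability at most $1/(2L)$, which is twice the uniform probability. If the piece $z$ of leaf $t$ in $(-1,0)$ is pinned, the trail in Lemma B.1 has $x_0=z$. Then $t$ is exceptional or $E_z$ holds. For a uniform leaf, this has probability at most
$$Cs(L+1)e^{-L/8}+2e^{-L/2}+16e^8C/L\le1/12 .$$
The expected fraction of leaves with a hidden pair is at least $1/2-2/12=1/3$. ∎

### B.3 Multiple rounds

We prove Lemma 5.1(b). Put
$$\rho=\frac1{66D},\quad k=\lceil\log(D/\rho)\rceil,\quad R=\frac{kD}\rho,\quad d=\frac{\rho}{2(R^2+1)^{hk+1}},\quad L=\Big\lceil\frac{256}{\rho d^2}\Big\rceil .$$
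Then $\log\log m=\log L=O(h\log^2D)$. With $\Lambda=\sqrt{L/\rho}$, place $a_t=o_t-\Lambda$ and $b_t=o_t+\Lambda$. A node is *close* if some piece it sends is within distance $d$ of a piece sent by its sibling.

**Lemma B.2.** *A uniform node $v$ at a uniform height in $\{0,\dots,L-1\}$ is close with probability at most $8\rho$.*

*Proof.* Except with probability $k/L\le\rho$, the node $v$ has an ancestor $u$ that is $k$ levels above it. Call $v$ *light* if two conditions hold:

- $u$ sends no piece from the subtree of $v$;
- the $k$ nodes from the parent of $v$ to $u$ receive at most $R$ pieces in total.

The first condition fails with probability at most $2D2^{-k}\le2\rho$. The second fails with probability at most $4kD/R=4\rho$.

Fix $v$, the coins and all shifts except $U_v$, and consider the values of $U_v$ for which $v$ is light. An announcement that depends on $U_v$ can occur only at those $k$ nodes, hence in at most $hk$ steps. At such a step, values with the same history give the node the same set of at most $R$ pieces. The order of these pieces changes at no more than $R^2$ values of $U_v$. So the light values produce at most $(R^2+1)^{hk}$ different runs.

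Each run fixes the pieces sent by $v$ and its sibling. Closeness then confines $U_v$ to a set of measure at most $2dR^2$. Hence $v$ is light and close with probability at most $2d(R^2+1)^{hk+1}=\rho$. ∎

Suppose leaf $t$ has $|o_t|<\Lambda$, is not exceptional in either order, and has at most $L/8$ close nodes among $v_0,\dots,v_{L-1}$. Its pair is open, and both pieces lie within $2\Lambda$ of zero. Every complete trail to $t$ has more than $L/8$ hops longer than $d$, so it spans more than $dL/8\ge2\Lambda$. By Lemma B.1, the pair is hidden.

For a uniform leaf, the first condition fails with probability at most $\rho$, by Chebyshev's inequality. The second fails with probability at most $2D(L+1)e^{-L/8}\le\rho$. The third fails with probability at most $64\rho$, by Lemma B.2 and Markov's inequality. The total is $66\rho=1/D$. This completes the proof of Lemma 5.1. ∎
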